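\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}

\title{\bf A Sharp Stability Threshold for Best Subset Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fenchel dual of best subset selection with $\ell_0$, $\ell_1$ and $\ell_2$ penalties is tight for some values of the $\ell_0$ weight $\lambda_0$ and not for others. We relate these values to the breakpoints of the $\ell_0$ path, and show that the relation marks a computational threshold. For least squares with unit-norm features and ridge weight $\lambda_2$, put $\rho_*=1+1/(2\lambda_2)$. On every design, a solution that remains the unique optimum when $\lambda_0$ is multiplied or divided by up to $\rho_*$ is certified by a saddle point and can be computed in polynomial time. Our main result is that no efficient method can do with less. For every $\rho<\rho_*$, finding a solution with the same property for the factor $\rho$ is intractable unless NP has randomized quasi-polynomial algorithms. Without shrinkage, on designs with smallest Gram eigenvalue at least $\nu$, the threshold is exactly $1/\nu$.
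\end{abstract}

\section{Introduction}

A sparse model is often chosen because it persists as the sparsity penalty is varied, or because the best attainable error has an elbow at its size. This paper determines how pronounced that persistence must be for the model to be efficiently computable. Given samples $\{x_i,y_i\}_{i=1}^n$ with $x_i\in\R^p$, we consider
\begin{align}\label{eq:primal}
&\min_{\beta\in\R^p}P_{\lambda_0}(\beta)=f(\beta)+\lambda_0\|\beta\|_0,\\
&f(\beta)=G(\beta)+\lambda_1\|\beta\|_1+\lambda_2\|\beta\|^2,\qquad G(\beta)=\sum_{i=1}^n l_i(\beta^\top x_i).\notag
\end{align}
The losses $l_i$ are convex and $1/\mu$-smooth, and the features have unit norm. Unless stated otherwise, $\lambda_0,\lambda_2>0$ and $\lambda_1\ge0$. Least squares is the case $l_i(u)=\frac12(y_i-u)^2$, with $\mu=1$.

Ren and Qian~\cite{RQ} derive the dual of~\eqref{eq:primal} and build an incremental primal-dual solver on it, following work on the $k$-sparse problem~\cite{PWE,Liu}. Their analysis needs a saddle point, and a remark in their appendix asserts that one always exists for the square loss. This fails already with one feature (Remark~\ref{rem:one}). The criteria for a saddle point in~\cite{PWE,Liu,RQ} involve the correlations between the features and the optimal residual. It is natural to ask where on the $\lambda_0$ path these criteria hold, and whether a stronger method could solve the remaining parts of the path.

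When the dual is not tight, its gap can be bounded in terms of the rank of the design~\cite{AAE}, and relaxed solutions can be rounded with approximation guarantees~\cite{XD,YL}. Semidefinite relaxations give stronger bounds~\cite{DCL,CL}. Local methods follow the $\lambda_0$ path without certifying global optimality~\cite{SIDB,HM,ECS}. On the negative side, sparse regression is hard to solve~\cite{Nat} and to approximate~\cite{FKT}, and a condition-number barrier has been proved under a small-set expansion hypothesis~\cite{LMW}. These hardness results do not address instances whose optimal subset is promised to persist.

In combinatorial optimization, promises of this kind go back to Bilu and Linial~\cite{BL}. They can force relaxations to be exact~\cite{MMV}, and a sharp threshold is known for $k$-center~\cite{BHW}. There, the optimum has to survive independent changes to all weights. We vary only the scalar $\lambda_0$, which is closer to the elbow condition used for $k$-means in~\cite{ORSS}.

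Set
\[
\rho_*=1+\frac1{2\mu\lambda_2}.
\]
\textbf{Our contributions} are as follows. (1) On every design, strong duality holds unless $\lambda_0$ is within a factor $\rho_*$ of a breakpoint of the path. For well-conditioned least squares it fails near every breakpoint. (2) For least squares, a solution that is stable by the factor $\rho_*$ can be found in polynomial time. (3) For every smaller factor, finding it is intractable under a standard complexity assumption. The first two results are elementary. The third is the main result, and to our knowledge it is the first sharp stability threshold for best subset selection.

Section~\ref{sec:dual} locates the range of strong duality. Section~\ref{sec:alg} gives the algorithm, and Section~\ref{sec:analysis} states the threshold. Sections~\ref{sec:disc} and~\ref{sec:conc} discuss the results and conclude. All proofs are in the appendix.

\medskip\noindent\textbf{Notation.} The design is $X=[x_1,\dots,x_n]^\top$, with columns $x_{\cdot j}$. We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for a coordinate vector, and $s_+=\max\{s,0\}$. Let
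\[
f_k=\min_{\|\beta\|_0\le k}f(\beta),\qquad \Delta_k=f_{k-1}-f_k,
\]
with $\Delta_0=\infty$ and $\Delta_{p+1}=0$. A \emph{breakpoint} is a point of $(0,\infty)$ at which the concave function $\lambda\mapsto\min_k(f_k+\lambda k)$ changes slope. Quasi-polynomial in $N$ means $2^{(\log N)^{O(1)}}$, and RQP is the class of problems decidable in randomized quasi-polynomial time with one-sided error.

\section{Properties of Saddle Points}\label{sec:dual}

We recall the dual problem and then estimate the range of $\lambda_0$ on which it is tight.

\subsection{Dual Problem}

The Lagrangian of~\cite{RQ} is
\[
L(\beta,\alpha)=\sum_{i=1}^n\big(\alpha_i\beta^\top x_i-l_i^*(\alpha_i)\big)+\lambda_0\|\beta\|_0+\lambda_1\|\beta\|_1+\lambda_2\|\beta\|^2 .
\]
Minimizing over each coordinate of $\beta$ gives
\[
D(\alpha)=-\sum_{i=1}^n l_i^*(\alpha_i)-\sum_{j=1}^p(\sigma_j-\lambda_0)_+,
\qquad
\sigma_j=\frac{(|c_j|-\lambda_1)_+^2}{4\lambda_2},\quad c_j=-x_{\cdot j}^\top\alpha .
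\]
The same calculation gives the saddle point criterion of~\cite{RQ}. A pair $(\beta,\alpha)$ with $S=\mathrm{supp}(\beta)$ is a saddle point if and only if $\alpha_i=l_i'(\beta^\top x_i)$ for all $i$, so that $c=-\nabla G(\beta)$, and
\begin{align}
&c_j=\lambda_1\,\mathrm{sign}(\beta_j)+2\lambda_2\beta_j\quad(j\in S),\label{eq:stat}\\
&\sigma_j\ge\lambda_0\quad(j\in S),\qquad \sigma_j\le\lambda_0\quad(j\notin S).\label{eq:sep}
\end{align}
In that case $P_{\lambda_0}(\beta)=D(\alpha)$, and $\beta$ is a global minimizer.

\subsection{Range of Strong Duality}

Let $I_k$ be the set of $\lambda_0>0$ for which there is a saddle point with $\|\beta\|_0=k$.

\begin{theorem}\label{thm:range}
\emph{(a)} On every design, $I_k$ contains each $\lambda_0>0$ with
\[
\rho_*\Delta_{k+1}\le\lambda_0\le\Delta_k/\rho_* .
\]
\emph{(b)} For least squares, suppose that $\nu\ge0$ and $\|Xv\|^2\ge\nu\|v\|^2$ whenever $\|v\|_0\le2\bar k+1$. Put $\rho_\nu=1+\nu/(2\lambda_2)$. If $k\le\bar k$ and $\lambda_0\in I_k$, then
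\[
\rho_\nu\Delta_{k+1}\le\lambda_0\le\Delta_k/\rho_\nu .
\]
If also $\lambda_0'\in I_{k'}$ with $k<k'\le\bar k$, then $\lambda_0\ge\rho_\nu^2\lambda_0'$.
\end{theorem}

For least squares with orthonormal features, $\rho_\nu=\rho_*$ and the theorem determines $I_k$ exactly.

\begin{corollary}\label{cor:measure}
A saddle point exists unless $(\lambda_0/\rho_*,\rho_*\lambda_0)$ contains a breakpoint. The set of $\lambda_0$ without a saddle point has measure at most $2p\log\rho_*$ with respect to $d\lambda_0/\lambda_0$, and this bound is attained for least squares. Under the assumption of Theorem~\ref{thm:range}(b) with $\nu>0$, at most $1+\log\Gamma/(2\log\rho_\nu)$ sizes $k\le\bar k$ have a saddle point at some $\lambda_0\in[\lambda,\Gamma\lambda]$.
\end{corollary}

\begin{remark}\label{rem:one}
Take least squares with $n=p=1$, $X=1$, $y\neq0$ and $\lambda_1=0$. Then $\Delta_1=y^2/(2+4\lambda_2)$, and there is no saddle point for $\Delta_1/\rho_*<\lambda_0<\rho_*\Delta_1$.
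\end{remark}

\section{Algorithm}\label{sec:alg}

From now on we consider least squares with rational data. Theorem~\ref{thm:range}(a) shows that an elbow with $\Delta_k>\rho_*^2\Delta_{k+1}$ produces an interval of strong duality. The interval is unknown, but it can be located by bisection. For $b>0$ let
\[
Q_b(\beta)=G(\beta)+\sum_{j=1}^p\phi_b(\beta_j),\qquad
\phi_b(s)=(\lambda_1+2\lambda_2b)|s|+\lambda_2(|s|-b)_+^2 .
\]
This is the bidual of~\eqref{eq:primal} at $\lambda_0=\lambda_2b^2$, with the reverse Huber penalty of~\cite{PWE,DCL}. Minimizing it is a convex quadratic program, which can be solved exactly in polynomial time~\cite{KTK}.

Choose an integer $\tau$ with the following property. Whenever $\beta$ minimizes $f$ on a coordinate subspace, all the numbers $|\beta_j|$ and $(|\partial_jG(\beta)|-\lambda_1)_+/(2\lambda_2)$ are ratios of integers of absolute value at most $2^\tau$. By Cramer's rule, a fixed polynomial in the input length will do.

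\begin{algorithm}[H]
\caption{Bisection for the range of strong duality}\label{alg:bisect}
\KwIn{$X$, $y$; $\lambda_1$, $\lambda_2$; a size $k\ge1$}
$b_{\rm lo}\leftarrow0$, $b_{\rm hi}\leftarrow2^\tau$\;
\For{$3\tau+1$ steps}{
$b\leftarrow(b_{\rm lo}+b_{\rm hi})/2$, and $\hat\beta\leftarrow$ a minimizer of $Q_b$\;
$Z\leftarrow\sum_j\min\{1,|\hat\beta_j|/b\}$\;
\lIf{$Z=k$}{\Return the minimizer of $f$ on the $k$ features with largest $|\partial_jG(\hat\beta)|$}
\leIf{$Z>k$}{$b_{\rm lo}\leftarrow b$}{$b_{\rm hi}\leftarrow b$}
}
\Return $0$\;
\end{algorithm}

\section{Complexity Analysis}\label{sec:analysis}

\begin{definition}
(Stability). For $\rho\ge1$, an instance $(X,y,\lambda_0)$ is $\rho$-stable if one vector is the unique minimizer of $P_\lambda$ for every $\lambda\in[\lambda_0/\rho,\rho\lambda_0]$.
\end{definition}

\begin{theorem}\label{thm:easy}
Algorithm~\ref{alg:bisect} runs in polynomial time. If $\Delta_k>\rho_*^2\Delta_{k+1}$, then $f$ has a unique minimizer subject to $\|\beta\|_0\le k$, and the algorithm returns it. Consequently, all $\rho_*$-stable instances can be solved in polynomial time.
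\end{theorem}

The next theorem is the main result. It shows that no efficient algorithm improves the factor $\rho_*$.

\begin{theorem}\label{thm:hard}
Fix rationals $\lambda_1\ge0$ and $\lambda_2>0$, and let $1\le\rho<\rho_*=1+1/(2\lambda_2)$. Suppose that a randomized quasi-polynomial time algorithm finds the optimal support of every $\rho$-stable least squares instance with probability at least $2/3$. Then $\mathrm{NP}\subseteq\mathrm{RQP}$. The same conclusion holds for the $k$-sparse problem under the promise $\Delta_k\ge\rho^2\Delta_{k+1}$.
\end{theorem}

The threshold does not depend on $\lambda_1$. For $\lambda_2=1$, for example, every elbow with ratio above $9/4$ is tractable, and no smaller ratio suffices. The result also extends to problems without shrinkage.

\begin{corollary}\label{cor:eig}
Assume $\mathrm{NP}\not\subseteq\mathrm{RQP}$. Fix rationals $\lambda_1,\lambda_2\ge0$ and $0\le\nu<1$ with $\nu+2\lambda_2>0$. The $\rho$-stable instances with unit-norm features and $X^\top X\succeq\nu I$ can be solved in polynomial time if and only if
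\[
\rho\ge\frac{1+2\lambda_2}{\nu+2\lambda_2}.
\]
\end{corollary}

The proof of Theorem~\ref{thm:hard} has two parts. First, we encode a uniquely satisfiable formula as a linear system with a $0/1$ solution $t^*$. Other solutions of bounded norm may exist, but large entries outside the support of $t^*$ are rare compared with their total mass there. Second, we represent each variable of the system by a block of features that is close to a regular simplex. A whole block can be used at no cost in the simplex directions, because its vertices sum to zero. A small part of a block behaves like a set of orthonormal features. Competing solutions therefore pay almost what they would on an orthonormal design, where Theorem~\ref{thm:range} is exact.

\begin{remark}
The hard instances have a saddle point at the given $\lambda_0$, and the dual solution is known explicitly. Every feature has $\sigma_j=\lambda_0$, so the primal-dual link does not identify the support. Thus strong duality does not by itself make~\eqref{eq:primal} tractable, even when the primal solution is unique.
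\end{remark}

\section{Discussion}\label{sec:disc}

Theorem~\ref{thm:range}(a) differs from the exactness criteria of~\cite{PWE,Liu,RQ} in that it involves only the three values $f_{k-1},f_k,f_{k+1}$. Its proof combines those criteria with the one-coordinate estimates familiar from coordinate-wise minima~\cite{BE,HM}. Theorem~\ref{thm:hard} shows that this simple argument is optimal: under the stated assumption, no efficiently solvable relaxation recovers all solutions at a smaller stability factor.

The hardness proof differs from a gap reduction because one subset must beat every competitor, near or far, throughout an interval of penalties. The same difficulty arises for stable clustering~\cite{FKS}. We use several classical ideas: isolation~\cite{VV}, multilinear extensions~\cite{BFL}, locally consistent tables~\cite{SA}, and the selection of a polynomial by its value at a random point~\cite{AS,STV}. Our tables are signed measures, and we prove the required soundness directly, without the PCP theorem. The effective penalty of a block is of minimax concave type~\cite{Zhang,SBA}. Moving a multiple of the identity into the ridge term, as in Corollary~\ref{cor:eig}, is standard~\cite{DCL}.

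Our reduction has quasi-polynomial size, so we do not obtain the threshold from $\mathrm{NP}\ne\mathrm{RP}$ alone. The lower bound is a worst-case statement, and we prove it only for least squares.

\section{Conclusion}\label{sec:conc}

Strong duality for best subset selection holds at every $\lambda_0$ that is a factor $\rho_*$ away from the breakpoints of the path. For least squares, this factor is also the exact amount of stability needed for efficient solution, unless $\mathrm{NP}\subseteq\mathrm{RQP}$. By this measure the dual of Ren and Qian is as strong as any efficient method.

\newpage
\appendix

Appendix~\ref{app:range} proves the results on strong duality, and Appendix~\ref{app:alg} analyzes the algorithm. Appendix~\ref{app:system} constructs the linear system, which Appendix~\ref{app:hard} turns into a stable regression instance.

\section{Proof of Theorem~\ref{thm:range}}\label{app:range}

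Since the features have unit norm,
\begin{equation}\label{eq:smooth}
G(\beta+se_j)\le G(\beta)+s\,\partial_jG(\beta)+\frac{s^2}{2\mu}.
\end{equation}

\begin{lemma}\label{lem:scores}
Suppose $\Delta_k>0$. Let $\beta$ attain $f_k$, and put $S=\mathrm{supp}(\beta)$ and $c=-\nabla G(\beta)$. Then $|S|=k$, condition~\eqref{eq:stat} holds, and
\[
\sigma_j=\lambda_2\beta_j^2\ge\Delta_k/\rho_*\quad(j\in S),\qquad
\sigma_j\le\rho_*\Delta_{k+1}\quad(j\notin S).
\]
\end{lemma}

\begin{proof}
We have $|S|=k$ because $\Delta_k>0$. Condition~\eqref{eq:stat} is stationarity on $S$, and it gives $\sigma_j=\lambda_2\beta_j^2$ there. Deleting $j\in S$ and using~\eqref{eq:smooth},
\[
\Delta_k\le c_j\beta_j+\frac{\beta_j^2}{2\mu}-\lambda_1|\beta_j|-\lambda_2\beta_j^2=\rho_*\sigma_j .
\]
Adding $j\notin S$,
\[
-\Delta_{k+1}\le\min_s\big\{-c_js+\lambda_1|s|+\rho_*\lambda_2s^2\big\}=-\sigma_j/\rho_* .\qedhere
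\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
Part (a) follows from Lemma~\ref{lem:scores} and~\eqref{eq:sep}.

For (b), let $\bar\beta$ be the primal part of the saddle point, with support $S$, so that $f(\bar\beta)=f_k$. Let $\beta$ have support $S'$ with $|S'|\le\bar k+1$, and put $v=\beta-\bar\beta$. Then
\[
f(\beta)-f_k\ge\sum_j\Big[\frac\nu2v_j^2-c_jv_j+\lambda_1(|\beta_j|-|\bar\beta_j|)+\lambda_2(\beta_j^2-\bar\beta_j^2)\Big].
\]
By~\eqref{eq:stat}, the bracket is nonnegative on $S\cap S'$ and equals $\rho_\nu\sigma_j$ on $S\setminus S'$. On $S'\setminus S$ it is at least $-\sigma_j/\rho_\nu$. By~\eqref{eq:sep}, the sum is therefore at least $\lambda(k-|S'|)$ for every $\lambda\in[\lambda_0/\rho_\nu,\rho_\nu\lambda_0]$. For these $\lambda$ we obtain
\begin{equation}\label{eq:support}
f_{k'}-f_k\ge\lambda(k-k')\qquad(k'\le\bar k+1).
\end{equation}
Taking $k'=k\pm1$ proves the first claim. Applying~\eqref{eq:support} at both saddle points gives $\rho_\nu\lambda_0'\le(f_k-f_{k'})/(k'-k)\le\lambda_0/\rho_\nu$, which proves the second.
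\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:measure}]
If the open interval contains no breakpoint, then one $k$ minimizes $f_k+\lambda k$ on its closure. Hence $\Delta_k\ge\rho_*\lambda_0$ and $\Delta_{k+1}\le\lambda_0/\rho_*$, so $\lambda_0\in I_k$. There are at most $p$ breakpoints, which gives the measure bound.

For orthonormal features, $\Delta_1,\dots,\Delta_p$ are the numbers $(|x_{\cdot j}^\top y|-\lambda_1)_+^2/(2+4\lambda_2)$ in decreasing order. Choose $y$ so that they are positive and consecutive ratios exceed $\rho_*^2$. The failure set is then the disjoint union of the intervals $(\Delta_k/\rho_*,\rho_*\Delta_k)$. The final claim follows from the spacing in Theorem~\ref{thm:range}(b).
\end{proof}

\section{Algorithm Analysis}\label{app:alg}

\begin{proof}[Proof of Theorem~\ref{thm:easy}]
The algorithm solves $O(\tau)$ convex quadratic programs of polynomial size. Suppose $\Delta_k>\rho_*^2\Delta_{k+1}$. Let $\beta^*$ attain $f_k$, with support $S$ and $c=-\nabla G(\beta^*)$. Lemma~\ref{lem:scores} gives
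\[
b_-:=\max_{j\notin S}\frac{(|c_j|-\lambda_1)_+}{2\lambda_2}<b_+:=\min_{j\in S}|\beta_j^*|,
\]
where an empty maximum is zero. In particular, $S$ consists of the $k$ largest values of $|c_j|$.

Fix $b'\in(b_-,b_+)$ and put $\lambda'=\lambda_2b'^2$. Then $c_j\in\partial\phi_{b'}(\beta_j^*)$ for all $j$, so $\min Q_{b'}=Q_{b'}(\beta^*)=f_k+\lambda'k$. For any $b>0$ and $\lambda=\lambda_2b^2$,
\[
\phi_b(s)=\lambda_1|s|+\min_{0\le z\le1}\{\lambda_2s^2/z+\lambda z\},
\]
with $0/0=0$, and the minimum is attained at $z=\min\{1,|s|/b\}$. Thus at every step of the algorithm,
\begin{equation}\label{eq:chain}
f_k+\lambda k\ge Q_b(\beta^*)\ge Q_b(\hat\beta)\ge Q_{b'}(\hat\beta)+(\lambda-\lambda')Z\ge f_k+\lambda'k+(\lambda-\lambda')Z .
\end{equation}
It follows that $(\lambda-\lambda')(k-Z)\ge0$. So while $Z\ne k$, the bracket keeps containing $(b_-,b_+)$. This interval has length at least $2^{-2\tau}$, and hence $Z=k$ occurs within $3\tau+1$ steps.

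When $Z=k$, equality holds in~\eqref{eq:chain}, so $\beta^*$ also minimizes $Q_b$. The convex quadratic $G$ is then affine on the segment from $\hat\beta$ to $\beta^*$, which forces $\nabla G(\hat\beta)=\nabla G(\beta^*)$. The algorithm therefore selects $S$ and returns $\beta^*$. Since $\beta^*$ was an arbitrary minimizer, it is unique.

Finally, let a $\rho_*$-stable instance have a solution with $k\ge1$ nonzero entries. Then $\Delta_k>\rho_*\lambda_0$ and $\Delta_{k+1}\le\lambda_0/\rho_*$. It suffices to run the algorithm for every $k$ and take the best of the outputs and $0$.
\end{proof}

\section{A Linear System with an Isolated Solution}\label{app:system}

\begin{lemma}\label{lem:system}
Fix $\varepsilon\in(0,1]$, $K\ge1$ and an integer $J\ge2$. From a 3CNF formula on $N$ variables one can construct, in quasi-polynomial time, a set $V$, label sets $\Sigma_v$ for $v\in V$, and a rational linear system in the real variables $t_v(g)$, $g\in\Sigma_v$. The system includes the equations $\sum_gt_v(g)=1$. If the formula has exactly one satisfying assignment, then the solution set $\cL$ has the following properties.
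\begin{enumerate}
\item It contains a vector $t^*$ in which each $t_v^*$ is the indicator of one label $g_v^*$. The assignment can be read from these labels.
\item For $t\in\cL$ put $o_v=\sum_{g\ne g_v^*}|t_v(g)|$. Call $v$ \emph{bad} if $\|t_v\|_1\le K$ and $|t_v(g)|>\varepsilon$ for some $g\ne g_v^*$. If $\E_v\|t_v\|_1\le K$, with $v$ uniform in $V$, then
\[
\Pr_v(v\text{ is bad})\le\frac8{\varepsilon J}\,\E_vo_v .
\]
\end{enumerate}
\end{lemma}

\subsection{Construction}

Add variables fixed by unit clauses so that $N=2^m$ with $m\ge1$, and index the variables by $\{0,1\}^m$. Let $\F$ be a prime field of size $q$, chosen below. Let $A^*:\F^m\to\F$ be the multilinear extension of the satisfying assignment. It is used only in the analysis.

A \emph{test} is a triple of points of $\F^m$, with repetition allowed, together with a set of accepted triples of values. For $a\in\F^m$, the list $\cT_a$ contains the following tests.
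\begin{itemize}
\item For each point of $\{0,1\}^m$: its value is $0$ or $1$.
\item For each clause: the values of its variables satisfy it.
\item For each $1\le i\le m$ and $z\in\{0,1\}^{m-i}$: the values $w_1,w_2,w_3$ at the three points $(a_1,\dots,a_{i-1},\xi,z)$, $\xi=0,1,a_i$, satisfy $w_3=(1-a_i)w_1+a_iw_2$.
\end{itemize}
All lists have the same length $H=N^{O(1)}$, and $A^*$ passes every test. Conversely, a function on the points of $\cT_a$ that passes all of $\cT_a$ agrees with $A^*$ on the cube, by uniqueness. Induction on $i$ then shows that it agrees with $A^*$ at $a$.

Choose $q=N^{O(1)}$ so that $\vartheta=m/(q-1)$ satisfies
\begin{equation}\label{eq:field}
\sqrt\vartheta\le\frac\varepsilon{7HKJ}.
\end{equation}
The set $V$ consists of all tuples $v=(u_1,\dots,u_J,a,\chi)$ with $u_i,a\in\F^m$ and $\chi$ an entry of $\cT_a$. Let $T_v$ be the $m\times(J+3)$ matrix whose columns are $u_1,\dots,u_J$ followed by the three points of $\chi$. The labels $\Sigma_v$ are the polynomials $g$ over $\F$ in $J+3$ variables, of total degree at most $m$, for which $\chi$ accepts $(g(e_{J+1}),g(e_{J+2}),g(e_{J+3}))$.

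View $t_v$ as a signed measure of total mass one. For $1\le r\le4$ and $s^1,\dots,s^r\in\F^{J+3}$, consider its image under $g\mapsto(g(s^1),\dots,g(s^r))$. The remaining equations require this image to depend only on the points $z_i=T_vs^i$, and not on the choice of $v$ and the $s^i$. We denote it by $\pi_{z_1,\dots,z_r}$.

Since $J$ is fixed, there are $q^{m^{O(1)}}$ variables and equations, which is quasi-polynomial in $N$. The labels $g_v^*(s)=A^*(T_vs)$ give a solution, and the tests of the first kind display the assignment. This proves property~1.

\subsection{Proof of Property 2}

Let $t\in\cL$ satisfy $\E_v\|t_v\|_1\le K$. Draw $v$ uniformly, and draw $s$ uniformly from $(\F\setminus\{0\})^{J+3}$. We use two facts. By the Schwartz--Zippel lemma, two distinct labels agree at $s$ with probability at most $\vartheta$. Also, because of the term $s_2u_2$, the point $T_vs$ is uniform and independent of $(u_1,a,\chi)$.

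Call $u\in\F^m$ \emph{suspicious} if $|\pi_u(\xi)|\ge\varepsilon/2$ for some $\xi\ne A^*(u)$. Let $\eta$ be the fraction of suspicious points.

\medskip\noindent\emph{Step 1: the value at a random point nearly determines the values in a test.} For a test $\chi$ with point triple $R$, put
\[
C(u,\chi)=\sum_{\xi\in\F}\ \sum_{w\ne w'\in\F^3}|\pi_{u,R}(\xi,w)|\,|\pi_{u,R}(\xi,w')| .
\]
Expanding $\pi$ in terms of $t_v$ gives
\[
C(T_vs,\chi)\le\sum_{g\ne g'}|t_v(g)|\,|t_v(g')|\,\mathbf 1\{g(s)=g'(s)\}.
\]
Hence $\E_s\sqrt{C(T_vs,\chi)}\le\sqrt\vartheta\,\|t_v\|_1$, and so $\E_{u,a,\chi}\sqrt{C(u,\chi)}\le K\sqrt\vartheta$. Call $(u,a)$ \emph{clean} if $C(u,\chi)\le\varepsilon^2/16$ for all $\chi\in\cT_a$. Markov's inequality and a union bound give
\begin{equation}\label{eq:clean}
\Pr_{u,a}\big((u,a)\text{ is not clean}\big)\le4HK\sqrt\vartheta/\varepsilon .
\end{equation}

\medskip\noindent\emph{Step 2: decoding.} Suppose that $(u,a)$ is clean and $|\pi_u(\xi)|\ge\varepsilon/2$. For $\chi\in\cT_a$, the signed measure $\pi_{u,R}(\xi,\cdot)$ has total mass $\pi_u(\xi)$, so its $\ell_1$ norm $n_\chi$ is at least $\varepsilon/2$. Let $w^\chi$ be an atom of largest absolute value. It is accepted by $\chi$, and
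\[
n_\chi\big(n_\chi-|\pi_{u,R}(\xi,w^\chi)|\big)\le C(u,\chi)\le\varepsilon^2/16 .
\]
The other atoms therefore have total absolute value at most $\varepsilon/8$. If $z$ is the $i$th point of $\chi$, taking a marginal yields
\[
|\pi_{u,z}(\xi,w_i^\chi)|\ge3\varepsilon/8,\qquad |\pi_{u,z}(\xi,w)|\le\varepsilon/8\quad(w\ne w_i^\chi).
\]
Thus $w_i^\chi$ depends only on the point $z$, and not on the test in which it occurs. These values define a function that passes all of $\cT_a$. Its value at $a$ is $A^*(a)$, so
\begin{equation}\label{eq:decoded}
|\pi_{u,a}(\xi,A^*(a))|\ge3\varepsilon/8 .
\end{equation}

\medskip\noindent\emph{Step 3: few points are suspicious.} Represent a uniform pair of points as $(u_1,T_vs)$. This gives
\[
\E_{u,a}\sum_{\xi\ne A^*(u)}|\pi_{u,a}(\xi,A^*(a))|
\le\E_{v,s}\sum_{g\ne g_v^*}|t_v(g)|\,\mathbf 1\{g(s)=g_v^*(s)\}\le K\vartheta .
\]
By~\eqref{eq:decoded}, the probability that $u$ is suspicious and $(u,a)$ is clean is at most $8K\vartheta/(3\varepsilon)$. Together with~\eqref{eq:clean} and~\eqref{eq:field}, this shows that $\eta\le7HK\sqrt\vartheta/\varepsilon\le1/J$.

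\medskip\noindent\emph{Step 4: a relative bound.} Let $v$ be bad, with $g\ne g_v^*$ and $|t_v(g)|>\varepsilon$. With probability at least $1-\vartheta-2K\vartheta/\varepsilon\ge1/2$ over $s$, we have $g(s)\ne g_v^*(s)$, and the other labels agreeing with $g$ at $s$ have total absolute mass at most $\varepsilon/2$. In that case $T_vs$ is suspicious. Hence $\Pr(v\text{ is bad})\le2\eta$.

On the other hand, $o_v\ge\varepsilon/2$ whenever one of the independent points $u_1,\dots,u_J$ is suspicious. Since $J\eta\le1$,
\[
\E_vo_v\ge\frac\varepsilon2\big(1-(1-\eta)^J\big)\ge\frac{\varepsilon J\eta}4\ge\frac{\varepsilon J}8\Pr_v(v\text{ is bad}).
\]
This completes the proof of Lemma~\ref{lem:system}.\qed

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

Put $\kappa=2\lambda_2$. For a rational $\delta\in(0,1/2)$, let $\omega=1-2\delta^2$ and $\bar\kappa=\kappa+\omega$, and define
\[
\Lambda=\Big[\frac{(1+\delta)^2\kappa^2}{2\bar\kappa},\ \frac{(1-\delta)^2\bar\kappa}2\Big].
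\]
As $\delta\to0$, the endpoints tend to $\lambda_2/\rho_*$ and $\rho_*\lambda_2$. Fix $\delta$ so that $\Lambda\supseteq[\lambda_2/\rho,\rho\lambda_2]$. We will build an instance in which one vector is the unique minimizer of $P_\lambda$ for all $\lambda\in\Lambda$. All constants below depend only on $\kappa$ and $\delta$.

\subsection{The Effective Penalty}

Fix $\lambda\in\Lambda$ and put $r=\sqrt{2\lambda/\bar\kappa}$. Then $\bar\kappa r\ge(1+\delta)\kappa$ and $r\le1-\delta$. Define
\[
\psi(s)=\begin{cases}\bar\kappa r|s|-\omega s^2/2,&|s|\le r,\\ \lambda+\kappa s^2/2,&|s|\ge r.\end{cases}
\]
The function $\psi(s)+\omega s^2/2$ is the convex envelope of $\lambda\mathbf 1\{s\ne0\}+\bar\kappa s^2/2$, so it is at least $\bar\kappa r|s|$ and at least $\bar\kappa s^2/2$. Moreover $\psi'\ge\kappa r$ on $(0,\infty)$. With $\theta=\kappa^2/(1+\kappa)$ and $B=1+\kappa$, we obtain
\begin{equation}\label{eq:psi}
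\psi(s)\ge\max\big\{\bar\kappa r|s|-s^2/2,\ \kappa s^2/2,\ \theta|s|\big\},\qquad\psi(1)\le B .
\end{equation}
We also have $\psi'\le\bar\kappa r$ on $(0,1)$, and $\psi'\le\kappa\le\bar\kappa r-\delta\kappa$ on $(1-\delta,1)$. Therefore
\begin{equation}\label{eq:drop}
\psi(1)-\psi(1-x)\le(\bar\kappa r-\delta^2\kappa)|x|\qquad(x\in\R).
\end{equation}
For $0\le x\le1$ this follows by integration. For $x>1$ it follows from the case $x=1$ and $\psi\ge0$. For $x<0$ the left side is negative.

Apply Lemma~\ref{lem:system} to a uniquely satisfiable formula, with
\[
\varepsilon=\delta^2\min\{\kappa,1\},\qquad K=\frac{2B}\theta,\qquad
J=\Big\lceil\frac{16(B+c_0K)}{c_0\varepsilon}\Big\rceil,\quad\text{where }c_0=\frac{\min\{\theta,\varepsilon\}}2 .
\]
Number the pairs $(v,g)$ by $i=1,\dots,M$. Put
\[
h(s)=\psi(s)-\kappa s,\qquad E(t)=\sum_{i=1}^M\big[h(t_i)-h(t_i^*)\big].
\]

\begin{lemma}\label{lem:sharp}
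For every $t\in\cL$, $E(t)\ge\frac{c_0}4\|t-t^*\|_1$.
\end{lemma}

\begin{proof}
Each $t_v$ sums to one, so $E(t)=\sum_vE_v$ with $E_v=\sum_g\psi(t_v(g))-\psi(1)$. For the same reason $|1-t_v(g_v^*)|\le o_v$, and hence $\|t-t^*\|_1\le2\sum_vo_v$. It suffices to prove $\E_vE_v\ge\frac{c_0}2\E_vo_v$.

By~\eqref{eq:psi}, $E_v\ge\theta\|t_v\|_1-B$. If $\E_v\|t_v\|_1>K$, averaging gives $\E_vE_v\ge\frac\theta2\E_v\|t_v\|_1$, and we are done. Otherwise, consider three kinds of $v$.
\begin{itemize}
\item If $\|t_v\|_1>K$, then $E_v\ge\frac\theta2\|t_v\|_1\ge c_0o_v$.
\item If $|t_v(g)|\le\varepsilon$ for all $g\ne g_v^*$, then~\eqref{eq:psi} and~\eqref{eq:drop} give
\[
E_v\ge(\bar\kappa r-\varepsilon/2)o_v-(\bar\kappa r-\delta^2\kappa)o_v\ge c_0o_v .
\]
\item In the remaining case $v$ is bad, and $E_v\ge-B\ge c_0o_v-(B+c_0K)$.
\end{itemize}
Now average over $v$ and use property~2 of Lemma~\ref{lem:system} and the choice of $J$.
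\end{proof}

\begin{lemma}\label{lem:soft}
There is a constant $C$ such that $E(t)+CM^3\,\mathrm{dist}(t,\cL)^2>0$ for all $t\in\R^M\setminus\{t^*\}$.
\end{lemma}

\begin{proof}
Let $C\ge2B$, and suppose that the expression is at most zero at $t$. Let $t'$ be the projection of $t$ onto $\cL$, and put $d=\|t-t'\|$. The implied constants below do not depend on $C$.

We have $h(s)\ge\kappa s^2/2-\kappa s\ge-\kappa/2$, $h(0)=0$ and $h(1)\le B$. Thus $E(t)\ge-2BM$, and so $Md\le\sqrt{2B/C}\le1$. Since $E(t)\le0$, each $h(t_i)$ is at most $2BM$. All entries of $t$ and $t'$ are therefore $O(\sqrt M)$, and $h$ is $O(\sqrt M)$-Lipschitz on that range. It follows that
\[
E(t')\le E(t)+O(\sqrt M)\,\|t-t'\|_1\le O(Md).
\]
Lemma~\ref{lem:sharp} now gives $\|t-t^*\|_\infty=O(Md)=O(C^{-1/2})$, which is at most $\varepsilon$ when $C$ is large.

If $t_i^*=0$, then $h(t_i)\ge(\delta\kappa-\varepsilon/2)|t_i|$ by~\eqref{eq:psi}. If $t_i^*=1$, then $t_i\ge1-\delta\ge r$, so $h(t_i)-h(1)=\kappa(t_i-1)^2/2$. Hence $E(t)\le0$ forces $t=t^*$.
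\end{proof}

\subsection{The Regression Instance}

Let $\Pi$ be the orthogonal projector onto the row space of the linear system. Then $\mathrm{dist}(t,\cL)=\|\Pi(t-t^*)\|$. Both $\Pi$ and $\Pi t^*$ are rational and can be computed by Gaussian elimination, because $\Pi t$ is the same for all $t\in\cL$.

Take $W=\lceil2CM^3/\delta^2\rceil$. For each $i\le M$ create a block of $W$ features, with coefficients $\beta_{i,1},\dots,\beta_{i,W}$ and block mean $t_i$. The rows of $X$ and the responses come in three groups.
\begin{enumerate}
\item One row has all entries equal to $\delta$. Its response is $\delta W|V|+(\lambda_1+\kappa)/\delta$.
\item In the next $M$ rows, every feature of block $i$ equals $\delta\,\Pi e_i$. The responses are $\delta W\,\Pi t^*$.
\item Each block $i$ has its own rows, with response zero and Gram matrix $a_i(I-\mathbf 1\mathbf 1^\top/W)$, where
\[
a_i(1-1/W)=1-\delta^2-\delta^2\|\Pi e_i\|^2 .
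\]
\end{enumerate}
Every feature has unit norm, and $a_i\ge\omega$. The third group can be made rational. Write $a_i$ as an integer divided by a square, and use the binary expansion of that integer to express $a_i$ as a short sum of rational squares. Then stack the corresponding multiples of the projector $I-\mathbf 1\mathbf 1^\top/W$. The whole instance is computed in quasi-polynomial time without knowledge of $t^*$.

Let $\beta^*$ equal $t_i^*$ throughout block $i$. Its residual is $(\lambda_1+\kappa)/\delta$ in the first row and zero elsewhere, so every feature has correlation $\lambda_1+\kappa$ with it. At $\lambda_0=\lambda_2$, conditions~\eqref{eq:stat} and~\eqref{eq:sep} hold with all $\sigma_j=\lambda_0$, as claimed in Section~\ref{sec:analysis}.

Put $\varphi(s)=\lambda\mathbf 1\{s\ne0\}+\kappa s^2/2-\kappa s$. Expanding the loss around $\beta^*$ gives
\[
P_\lambda(\beta)-P_\lambda(\beta^*)=\frac12\|X(\beta-\beta^*)\|^2
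+\sum_{i,j}\big[\varphi(\beta_{i,j})-\varphi(t_i^*)+\lambda_1(|\beta_{i,j}|-\beta_{i,j})\big].
\]
The $\lambda_1$ terms are nonnegative, and $\varphi(t_i^*)=h(t_i^*)$. The second and third groups of rows give
\[
\|X(\beta-\beta^*)\|^2\ge\delta^2W^2\,\mathrm{dist}(t,\cL)^2+\omega\sum_{i,j}(\beta_{i,j}-t_i)^2 .
\]
By Jensen's inequality for the convex envelope, each block satisfies
\begin{align}
\frac1W\sum_j\Big[\varphi(\beta_{i,j})+\frac\omega2(\beta_{i,j}-t_i)^2\Big]
&=\frac1W\sum_j\Big[\lambda\mathbf 1\{\beta_{i,j}\ne0\}+\frac{\bar\kappa}2\beta_{i,j}^2\Big]-\frac\omega2t_i^2-\kappa t_i\notag\\
&\ge h(t_i).\label{eq:block}
\end{align}
Combining these relations,
\[
P_\lambda(\beta)-P_\lambda(\beta^*)\ge W\big[E(t)+CM^3\,\mathrm{dist}(t,\cL)^2\big].
\]

Suppose $P_\lambda(\beta)\le P_\lambda(\beta^*)$. Lemma~\ref{lem:soft} forces $t=t^*$, and then equality holds in~\eqref{eq:block} for every block. If $t_i=0$, equality requires the block to vanish. If $t_i=1$, note that
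\[
\lambda\mathbf 1\{s\ne0\}+\bar\kappa s^2/2\ge\lambda+\bar\kappa(s-1/2),
\]
with equality only at $s=1$, since $\lambda<\bar\kappa/2$. So the block is identically one. Hence $\beta^*$ is the unique minimizer of $P_\lambda$ for every $\lambda\in\Lambda$.

The instance is therefore $\rho$-stable at $\lambda_0=\lambda_2$. For $k=W|V|$, the vector $\beta^*$ is also the unique $k$-sparse minimizer of $f$, and $\Delta_k\ge\rho\lambda_0\ge\rho^2\Delta_{k+1}$. Its support gives the labels $g_v^*$ and thus the satisfying assignment.

Finally, Valiant and Vazirani~\cite{VV} give a randomized polynomial-time map that preserves unsatisfiability and sends a satisfiable formula on $N$ variables to a uniquely satisfiable one with probability $\Omega(1/N)$. The standard conversion to 3CNF preserves the number of solutions. Apply these maps, construct the instance, and run the assumed algorithm up to its time bound. Accept only if the decoded assignment satisfies the formula, and reject if the linear system is inconsistent. Polynomially many repetitions decide satisfiability in RQP.\qed

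\subsection{Proof of Corollary~\ref{cor:eig}}

Put $\tilde\lambda_2=\lambda_2+\nu/2$ and $\tilde G(\beta)=G(\beta)-\nu\|\beta\|^2/2$, which leaves $f$ unchanged. Then $\tilde G$ is a convex quadratic satisfying~\eqref{eq:smooth} with $1/\mu=1-\nu$. Lemma~\ref{lem:scores} and Appendix~\ref{app:alg} use nothing else about $G$. They give a polynomial algorithm when
\[
\rho\ge1+\frac{1-\nu}{2\tilde\lambda_2}=\frac{1+2\lambda_2}{\nu+2\lambda_2}.
\]

For smaller $\rho$, take the hard instance $(X',y')$ for the weights $\lambda_1/(1-\nu)$ and $\tilde\lambda_2/(1-\nu)$, with objective $P'$. Let $X$ be $\sqrt{1-\nu}\,X'$ stacked on $\sqrt\nu\,I$, and let $y$ be $\sqrt{1-\nu}\,y'$ stacked on $0$. As before, the square roots can be replaced by stacks of rational multiples. The features have unit norm, $X^\top X\succeq\nu I$, and $P_\lambda=(1-\nu)P'_{\lambda/(1-\nu)}$. So the new instance is $\rho$-stable at the rescaled $\lambda_0$ and has the same solution.\qed

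\end{document}
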